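\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathsf U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\bf Debiasing the direction: distributed PCA under the high dimensional spiked model without independent components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-round distributed principal component analysis (PCA) when the dimension is comparable to the local sample size. Debiased methods in this regime rescale each local eigenvector, which works because, for data with independent components, the bias is a scalar. We show that for a mixture of two Gaussians the bias is a rotation, and averaging converges to the wrong vector. We then determine when the direction itself can be debiased. For any distribution whose linear forms have bounded moments of some order above four, we define a threshold parameter $\gamma$ and a variance $V$. If $\gamma<1$, an explicit local estimator has only a scalar bias, its squared overlap with the leading eigenvector is $1/(1+V)$, and averaging over $m$ machines gives squared error $2V/(m+V)$. No estimator whose bias remains scalar under small reweightings of the distribution can guarantee a larger overlap. If $\gamma\ge1$, under a nondegeneracy condition, none can guarantee a positive overlap. For independent components these formulas reduce to the Baik--Ben Arous--P\'ech\'e threshold and the overlap of the sample eigenvector, so dropping that assumption costs no statistical accuracy.
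\end{abstract}

\section{Introduction}

In one-round distributed PCA, each of $m$ machines holds $n$ observations in $\R^p$ and sends an estimate of the leading eigenvector $u$ to a center, which averages the corresponding projections. Averaging removes variance and leaves bias. The success of the method therefore depends on where the mean of a local projection points.

This bias has been studied in several regimes. \citet{gss} showed that averaging local eigenvectors leaves an error of order $1/n$ even in fixed dimension. \citet{fan} bounded the bias for sub-Gaussian data by a multiple of the effective rank divided by $n$, and showed that the mean projection has the population eigenvectors when the innovations are symmetric. For Gaussian data, \citet{kl} and \citet{lcpc} corrected linear forms of a sample eigenvector by a scalar factor. In the proportional regime $p\asymp n$, the general bound of \citet{fan} no longer tends to zero. \citet{li} treated this regime for $x=\Sigma^{1/2}z$, where $z$ has i.i.d.\ coordinates with six moments and the spike lies above the transition of \citet{bbp}. They proved that the averaged projection converges to a multiple of $uu^\top$, and built a debiased algorithm on the relation
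\begin{equation}\label{eq:entry}
\theta^{-2}\,a^\top\hat u\hat u^\top b=a^\top uu^\top b+o_p(1).
\end{equation}
Here $\hat u$ is a local sample eigenvector, $a,b$ are coordinate vectors, and the scalar $\theta$ is computed from the local eigenvalues.

These results replace symmetry by independence of components. That assumption fails for a population made of two classes with different covariances, and the data set analyzed by \citet{li} consists of two classes. Is the bias of an eigenvector still a scalar for such data? If not, can a machine that knows nothing about the distribution remove the bias in direction, and at what cost? A geometric bias has recently been studied for signal-plus-noise matrices by \citet{lww}, who give an oracle correction. We know of no answer for general i.i.d.\ samples with $p\asymp n$.

In this paper, we answer these questions for the leading eigenvector. We first give a Gaussian mixture with a one-spike covariance matrix for which \eqref{eq:entry} fails for every choice of $\theta$. We then replace $\hat u$ by the leading eigenvector of an unbiased estimator of a high power of $\Sigma$. When $\gamma<1$, this restores \eqref{eq:entry} and the consistency of averaging, with no independence, symmetry or concentration of quadratic forms, and with any moment order above four. We obtain the exact limiting error, and a variant attains $m\cdot(\text{squared error})=2V+o_p(1)$ for every polynomially growing $m$. Finally, we prove a matching converse, which identifies $\gamma=1$ as the threshold for debiasing an eigenvector without a model.

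Several of our tools have earlier sources. Sums over distinct observations were used to estimate polynomial functionals of $\Sigma$ by \citet{kv17,kv18}. Self-avoiding walks attain sharp thresholds in models with independent entries \citep{mas,hs,dhs}, and the last two papers evaluate them by color coding \citep{ayz}. In matrix completion, \citet{bcn} express an overlap as a Neumann series in the variance profile, and our $V$ is an analogue of that series. For the upper bound, the new difficulty is that the coordinates of an observation may depend on one another arbitrarily. The converse combines the idea of higher-order information bounds \citep{bha,rob} with Bayesian integration by parts \citep{gl}. It needs only that the bias tend to zero, at no particular rate.

Section~\ref{sec:2} defines $\gamma$ and $V$ and presents the counterexample. Section~\ref{sec:3} gives the algorithms, and Section~\ref{sec:4} states their properties and the converse. The proofs are in the Supplementary Material at the end.

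\section{Preliminaries on the spiked model}\label{sec:2}

\subsection{Notation}

All observations are i.i.d.\ copies of $x\sim P$, where $P$ and $p$ may depend on $n$. Let $\Sigma=\E xx^\top$ have eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_p$ and eigenvectors $u=u_1,\dots,u_p$. For centered data this is the covariance matrix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $(n)_k=n(n-1)\cdots(n-k+1)$. A sum $\sum^*$ runs over distinct indices in $\{1,\dots,n\}$. The error of a unit vector $\check u$ is $\rho=\|\check u\check u^\top-uu^\top\|_F$.

\subsection{Spiked model}

We require only that $\lambda$ be separated from the other eigenvalues. Let
\[
R=\sum_{j\ge2}\frac{u_ju_j^\top}{\lambda-\lambda_j},\qquad
(\cK f)(x)=\frac1n\int(x^\top Ry)^2f(y)\,dP(y).
\]
On $L^2(P)$ we have $\cK=\Phi\Phi^*$, where $(\Phi A)(x)=n^{-1/2}x^\top R^{1/2}AR^{1/2}x$. The threshold parameter is
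\begin{equation}\label{eq:gamma}
\gamma=\|\cK\|=\frac1n\sup_{\|A\|_F=1}\E\big(x^\top R^{1/2}AR^{1/2}x\big)^2 .
\end{equation}
With $f_0(x)=(u^\top x)^2$ and $f_1(x)=\|Rx\|^2/n$, the variance is
\begin{equation}\label{eq:V}
V=\sum_{k\ge1}V_k,\qquad
V_k=n^{-k}\,\E\big\|Rx_kx_k^\top\cdots Rx_1x_1^\top u\big\|^2=\langle f_1,\cK^{k-1}f_0\rangle_{L^2(P)} .
\end{equation}
The term $V_1$ is the classical first-order variance of a sample eigenvector. When $p\asymp n$, the later terms are in general of the same order.

\subsection{Bias of eigenvectors}

A \emph{rule} is a unit vector $w=w(x_1,\dots,x_n)$, defined for each $n$. We say that it has \emph{scalar bias} if
\begin{equation}\label{eq:scalar}
\big\|\E ww^\top-\vartheta^2uu^\top\big\|_F\to0,\qquad\text{where }\vartheta^2=\E(u^\top w)^2 .
\end{equation}
For independent copies $w^{(1)},\dots,w^{(m)}$,
\begin{equation}\label{eq:lln}
\E\Big\|\frac1m\sum_{\ell=1}^mw^{(\ell)}w^{(\ell)\top}-\E ww^\top\Big\|_F^2\le\frac1m .
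\end{equation}
Thus \eqref{eq:scalar} is the property that Theorem 1 of \citet{li} establishes for $\hat u$ under independent components. It fails for the following distribution.

\begin{proposition}\label{prop:ex}
Let $p=n$, let $s$ be a uniform random sign, and let $x=(y^\top,\sqrt{1+s}\,z^\top)^\top$, where
\[
y\mid s\sim N\left(0,\begin{pmatrix}3.88&1.8s\\1.8s&1\end{pmatrix}\right)
\]
and $z\sim N(0,I_{p-2})$ is independent of $(y,s)$. Then $\Sigma=\diag(3.88,1,\dots,1)$ and $u=e_1$. The ratio of the second coordinate of $\hat u$ to the first tends to $1/5$ in probability. As $n,m\to\infty$, the leading eigenvector of $m^{-1}\sum_\ell\hat u^{(\ell)}\hat u^{(\ell)\top}$ has $\rho^2\to1/13$ in probability.
\end{proposition}

This distribution is centered and sub-Gaussian, and its spike satisfies the separation condition of \citet{li}. Noise inflates the contribution of the noisier class to the sample eigenvector. Since the two classes have different principal axes, the eigenvector is rotated.

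\section{Algorithm}\label{sec:3}

\subsection{Local estimation}

The sample eigenvector is determined by high powers of the sample covariance matrix. Such powers are biased because they use the same observation more than once. For $L$ of logarithmic order, we delete the repetitions:
\begin{equation}\label{eq:M}
M_L=\frac1{(n)_L}\sum\nolimits^*_{i_1,\dots,i_L}x_{i_L}x_{i_L}^\top\cdots x_{i_1}x_{i_1}^\top .
\end{equation}
This matrix is symmetric and $\E M_L=\Sigma^L$. Let $\hat w$ be a unit eigenvector for its largest eigenvalue $\lambda_1(M_L)$, and define the correction factor by
\[
\hat\theta^2=\lambda_1(M_{2L})/\lambda_1(M_L)^2 .
\]

\subsection{Aggregation}

\paragraph{Algorithm 1 (one vector per machine).}
Machine $\ell$ sends $\hat w^{(\ell)}$. The center returns the leading eigenvector $\check u$ of $m^{-1}\sum_\ell\hat w^{(\ell)}\hat w^{(\ell)\top}$.

\paragraph{Algorithm 2 ($r$ vectors per machine).}
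The machines share a $p\times r$ standard Gaussian matrix $\Omega$, independent of the data. Machine $\ell$ sends $M_L^{(\ell)}\Omega$. The center returns the leading left singular vector $\check u$ of the average message.

\medskip
The second algorithm is intended for very large $m$, and $r$ may grow arbitrarily slowly. Section S6 shows that $M_L$ can be replaced in all our results by an unbiased approximation computed in $(2e)^Ln^{O(1)}$ operations. This is polynomial for $L=O(\log n)$, although the degree can be large.

\section{Asymptotic properties}\label{sec:4}

\subsection{The local estimator}

All limits are taken as $n\to\infty$, and the constants below do not depend on $n$.

\begin{assumption}\label{as:1}
For some $\nu>4$, $\sup_{\|a\|=1}\E|a^\top x|^\nu\le C_0$.
\end{assumption}

\begin{assumption}\label{as:2}
$p\le c_0n$ and $\lambda_1-\lambda_2\ge d_0>0$.
\end{assumption}

\begin{assumption}\label{as:3}
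$\gamma\le1-d_1$ for some $d_1>0$.
\end{assumption}

\begin{remark}
When $\|\Sigma\|$ is bounded, the model of \citet{li} satisfies Assumption~\ref{as:1} with $\nu=6$, by Rosenthal's inequality. Unlike independence, Assumption~\ref{as:1} is preserved under mixing and bounded reweighting. Assumptions~\ref{as:1} and~\ref{as:2} give $V_k\le C\gamma^{k-1}$, so $V$ is bounded under Assumption~\ref{as:3}.
\end{remark}

Let $C_1$ denote a sufficiently large constant depending only on those in the assumptions. The choice $L=\lceil\log^2n\rceil$ needs no knowledge of it.

\begin{theorem}\label{th:local}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $C_1\log n\le L=n^{o(1)}$. Then $\hat w$ has scalar bias, and
\[
(u^\top\hat w)^2=\frac1{1+V}+o_p(1),\qquad \hat\theta^2=\frac1{1+V}+o_p(1).
\]
For all sequences of deterministic unit vectors $a,b$,
\[
\hat\theta^{-2}a^\top\hat w\hat w^\top b=a^\top uu^\top b+o_p(1).
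\]
\end{theorem}

\subsection{Error of the aggregated estimator}

\begin{theorem}\label{th:agg}
Assume the conditions of Theorem~\ref{th:local}.
\begin{itemize}
\item[(i)] For every sequence $m=m_n\ge1$, bounded or not, Algorithm 1 satisfies
\[
\rho^2=\frac{2V}{m+V}+o_p(1).
\]
\item[(ii)] If $m,r\to\infty$ and $L\ge C_1\log(mn)$, Algorithm 2 satisfies $m\rho^2=2V+o_p(1)$.
\end{itemize}
\end{theorem}

Part (i) gives consistency whenever $m\to\infty$. Part (ii) shows that no error floor appears for any polynomial number of machines. We next evaluate the constants in two cases.

\begin{proposition}\label{prop:ic}
\emph{(i)} Let $x=\Sigma^{1/2}z$, where $z$ has i.i.d.\ standardized coordinates with bounded fourth moment, and let Assumptions~\ref{as:1} and~\ref{as:2} hold. Put $\psi(t)=t+\frac tn\sum_{j\ge2}\lambda_j/(t-\lambda_j)$. Then $\gamma=1-\psi'(\lambda)+o(1)$ and, under Assumption~\ref{as:3},
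\[
\frac1{1+V}=\frac{\lambda\psi'(\lambda)}{\psi(\lambda)}+o(1).
\]
\emph{(ii)} In Proposition~\ref{prop:ex}, $\gamma\to2/(\lambda-1)^2\approx0.24$ and $V\to\lambda/\{(\lambda-1)^2-2\}\approx0.62$.
\end{proposition}

For independent components, Assumption~\ref{as:3} is therefore the separation condition of \citet{li}, and $\hat w$ has the familiar overlap of the sample eigenvector; see \citet{paul} for a white bulk. In the mixture example, our estimator is consistent and the average of sample projections is not.

\subsection{Optimality of the overlap and of the threshold}

Let $\cN_\delta=\{Q:|dQ/dP-1|\le\delta\}$ be the set of probability distributions obtained by slightly reweighting $P$. A subscript $Q$ marks a quantity computed under $Q$. The rule in the next theorem is allowed to know $P$.

\begin{theorem}\label{th:lower}
Let $P$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}, and fix a sufficiently small $\delta_0>0$. Let $w$ be any rule such that
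\begin{equation}\label{eq:unif}
\sup_{Q\in\cN_{\delta_0}}\big\|\E_Qww^\top-\vartheta_Q^2u_Qu_Q^\top\big\|_F\to0 .
\end{equation}
Then, for every fixed $K$,
\begin{equation}\label{eq:lower}
\inf_{Q\in\cN_{\delta_0}}\vartheta_Q^2\le\frac1{1+V_1+\dots+V_K}+o(1).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:3}, the infimum is at most $(1+V)^{-1}+o(1)$. The rule $\hat w$ satisfies \eqref{eq:unif}, and its infimum is at least $(1+V)^{-1}-C\delta_0-o(1)$.
\item[(ii)] If $\liminf\gamma\ge1$ and $\E[(u^\top x)^2xx^\top]\succeq c\Sigma$ for some fixed $c>0$, the infimum tends to zero.
\end{itemize}
\end{theorem}

Some neighborhood is needed in such a statement, because the constant rule $w=u$ is perfect at $P$. The proof perturbs $P$ along a random chain $u\to g_1\to\dots\to g_K$. A rule with scalar bias must follow the eigenvector along every link, and the $k$th link forces the variance $V_k$.

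\begin{remark}
Theorem~\ref{th:lower} concerns rules with scalar bias and is not a lower bound for all communication protocols. Our results allow $\Sigma$ to have further spikes, but we estimate only its leading eigenvector.
\end{remark}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{S1. Proof of Proposition~\ref{prop:ex}}

Let $X_1$ be the first two rows of the data matrix and $X_2$ the remaining rows. The matrix $W=X_2^\top X_2/n$ vanishes on the observations with $s=-1$. On the other $n/2+o_p(n)$ observations it is, up to a factor $1+o_p(1)$, a companion Wishart matrix with aspect ratio tending to $2$. Hence $\|W\|\to(1+\sqrt2)^2<6$ in probability. For $t>(1+\sqrt2)^2$, the Marchenko--Pastur law shows that the normalized trace of $(t-W)^{-1}$ on this block tends to $1/\zeta$, where $\zeta>1+\sqrt2$ solves $t=\zeta(\zeta+1)/(\zeta-1)$.

Let $F_n(t)=n^{-1}X_1(t-W)^{-1}X_1^\top$, and let $A_\pm$ be the two conditional covariance matrices of $y$. Given $X_2$ and the signs, the entries of $F_n(t)$ are Gaussian quadratic forms with variance $O_p(1/n)$. So $F_n$ and its derivative converge in probability, locally uniformly, to $F$ and $F'$, where
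\[
F(t)=\frac{A_-}{2t}+\frac{A_+}{2\zeta},\qquad
F(6)=\frac14\begin{pmatrix}3.88&0.6\\0.6&1\end{pmatrix}.
\]
Here we used that $\zeta=3$ at $t=6$. The function $F$ is strictly decreasing. The largest eigenvalue of $F(6)$ is $1$, with eigenvector $v_*=(5,1)^\top/\sqrt{26}$.

A number $t>\|W\|$ is a sample eigenvalue exactly when $F_n(t)$ has eigenvalue $1$. The first two coordinates $v$ of the corresponding unit eigenvector satisfy $F_n(t)v=v$ and $-t\,v^\top F_n'(t)v=1$. Thus the largest sample eigenvalue tends to $6$, and $vv^\top\to cv_*v_*^\top$ for some $c>0$. The law of $x$ is invariant under orthogonal maps of the last $p-2$ coordinates. Padding $v_*$ with zeros, we obtain $\|\E\hat u\hat u^\top-cv_*v_*^\top\|_F\to0$. By \eqref{eq:lln}, $\rho^2\to2(1-25/26)=1/13$. \qed

\subsection*{S2. Moment bounds for chains}

In Sections S2--S5 we rescale so that $\lambda=1$, which changes neither $\gamma$ nor $V$. Put $Y(x)=(xx^\top-\Sigma)/\sqrt n$ and $Y_i=Y(x_i)$. Assumption~\ref{as:1} gives $(\E\|x\|^\nu)^{1/\nu}\le C\sqrt n$. By H\"older's inequality, for deterministic $a,v$,
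\begin{equation}\label{eq:basic}
\|Y(x)v\|_{L^{\nu/2}}\le C\|v\|,\qquad \|a^\top Y(x)v\|_{L^2}\le Cn^{-1/2}\|a\|\|v\| .
\end{equation}
The $L^r$ norms of random matrices always refer to the Frobenius norm.

A kernel $f(x_1,\dots,x_k)$ is \emph{degenerate} if it has mean zero in each argument. Write $\U(f)=n^{-k/2}\sum^*f(x_{i_1},\dots,x_{i_k})$, and let $f^\pi$ be $f$ with its arguments permuted by $\pi$. For degenerate kernels, statistics of different orders are orthogonal, and
\begin{equation}\label{eq:U}
\|\U(f)\|_{L^2}^2=\frac{(n)_k}{n^k}\sum_\pi\E\langle f,f^\pi\rangle\le k!\,\|f\|_{L^2}^2 .
\end{equation}
Define $t_k=RY_k\cdots RY_1u$ and $\xi_k=\U(t_k)$, with $t_0=\xi_0=u$ and $V_0=1$. Let $Z_{jl}=\U(t_jt_l^\top)$, where the two factors have disjoint arguments.

The map $\cL(A)=n^{-1}R\,\E[(x^\top Ax)xx^\top]R$ is bounded in trace norm, and $V_k=\tr\cL^k(uu^\top)$. Centering $xx^\top$ changes $\cL(A)$ by $-R\Sigma A\Sigma R/n$. Together with \eqref{eq:basic} and \eqref{eq:U}, this gives, for fixed $k\ge1$,
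\begin{equation}\label{eq:tk}
\E\|t_k\|^2=V_k+O(1/n),\qquad \sup_{\|a\|=1}\E(a^\top\xi_k)^2=O(1/n).
\end{equation}

\paragraph{Networks.}
We will meet expectations of matrix products in which every $Y_i$ occurs exactly twice. Such an expectation is a tensor network. Each observation is a vertex carrying the four-leg tensor
\[
\cE=\E[Y\otimes Y]=n^{-1}(\E x^{\otimes4}-\Sigma\otimes\Sigma).
\]
Each deterministic matrix between two factors $Y$ is an edge. A leg contracted with $u$ is called a $u$-leg. We use three bounds.

\begin{itemize}
\item[(N1)] Partition the vertices into groups and contract the edges inside each group. The value of the network is at most the product of the Frobenius norms of the groups and the operator norms of the edges between groups. This follows by repeated use of the Cauchy--Schwarz inequality. An edge $A$ may also be treated as a group of its own, at cost $\|A\|_F\le C\sqrt n\|A\|$. We always do this for loops.

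\item[(N2)] Contracting $r\le4$ legs of $\cE$ with unit vectors leaves Frobenius norm at most $Cn^{-r/4}$. Indeed, with $y$ an independent copy of $x$, the squared norm of the contracted $\E x^{\otimes4}$ is
\[
\E\Big[(x^\top y)^{4-r}\prod_{i\le r}(a_i^\top x)(a_i^\top y)\Big]\le Cn^{(4-r)/2},
\]
by H\"older's inequality and $\|x^\top y\|_{L^4}\le C\sqrt n$. The contracted $\Sigma\otimes\Sigma$ has norm $O(n)$ for $r=0$, $O(\sqrt n)$ for $r=1,2$, and $O(1)$ for $r=3,4$.

\item[(N3)] If two vertices with $r$ $u$-legs in total are joined by exactly one edge $A$, their group has norm at most $C\|A\|n^{-(r+1)/4}$. To see this, regard one vertex as a linear map from the joining leg to its other free legs, and bound its operator norm by (N2).
\end{itemize}

\begin{lemma}[Short chains]\label{lem:short}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for fixed $j,l\ge0$,
\[
\sum_\pi\E\langle t_j,t_j^\pi\rangle=V_j+o(1),\qquad
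\E\|\xi_j\xi_l^\top-Z_{jl}\|_F\to0,\qquad
\E\big|\xi_j^\top\xi_l-V_j\mathbf 1_{j=l}\big|\to0 .
\]
\end{lemma}

\begin{proof}
We may take $j,l\ge1$. The network of $\E\langle t_j,t_j^\pi\rangle$ has two $u$-legs and a closing edge $R^2$ between vertices $j$ and $\pi(j)$. If this edge is not a loop, (N1) and (N2) bound the value by $Cn^{-1/2}$. If it is a loop and $\pi$ is not the identity, some vertices $i,i+1$ are not adjacent in the second chain. Then (N3) gives $Cn^{1/2-1/2-1/4}$. With \eqref{eq:tk}, this proves the first claim.

For the other claims we use a product formula in the spirit of \citet{dm}. Let $\circ$ be the outer or the inner product. For a partial matching $\sigma$ between the arguments of $f$ and $f'$, define $f\circ_\sigma f'$ by identifying the matched arguments and integrating them out. If $f,f'$ are degenerate of fixed orders and bounded in $L^{\nu/2}$, then
\begin{equation}\label{eq:prod}
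\U(f)\circ\U(f')=\sum_\sigma\U(f\circ_\sigma f')+o_{L^1}(1).
\end{equation}
For uniformly bounded kernels, group the terms on the left by their pattern $\sigma$ of equal indices, and take the Hoeffding decomposition in the identified variables. By \eqref{eq:U}, a component depending on $r\ge1$ of these variables is $O(n^{-r/2})$ in $L^2$. The remaining component is $(1+o(1))\U(f\circ_\sigma f')$. In general, both sides of \eqref{eq:prod} are bounded bilinear maps from $L^2\times L^2$ to $L^1$, uniformly in $n$. Since $\nu/2>2$, truncating and recentering approximates the kernels uniformly in $L^2$ by bounded degenerate ones. This proves \eqref{eq:prod}, which applies to $t_j,t_l$ by \eqref{eq:basic}.

For the outer product the empty matching gives $Z_{jl}$. For the inner product the perfect matchings give $V_j\mathbf 1_{j=l}+o(1)$. It remains to show that $\|t_j\circ_\sigma t_l\|_{L^2}\to0$ for every other $\sigma$. Let $O,O'$ be independent copies of the matched arguments, and let $I,J$ be the unmatched ones. The squared norm is, in the two cases,
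\begin{align*}
&\E\,\langle t_j(O,I),t_j(O',I)\rangle\,\langle t_l(O,J),t_l(O',J)\rangle,\\
&\E\,\langle t_j(O,I),t_l(O,J)\rangle\,\langle t_j(O',I),t_l(O',J)\rangle .
\end{align*}
Each network has four $u$-legs and two closing edges. Unless both closing edges are loops, its value is $O(n^{-1/2})$.

Suppose both are loops. In the first case $O$ is nonempty and the last argument of $t_j$ lies in $I$. In the second case the last argument of $t_j$ lies in $O$, and we may assume by symmetry that $I$ is nonempty. In either case $t_j$ has two consecutive arguments, one in $O$ and one in $I$. These vertices have only one of the four chains in common, so exactly one edge joins them. By (N3), the value is $O(n^{-1/4})$.
\end{proof}

Under Assumption~\ref{as:3}, fix $\kappa>1$ and $\bar\gamma\in(1/2,1)$ with $\kappa^2(1-d_1)<\bar\gamma$.

\begin{lemma}[Long chains]\label{lem:long}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $L=n^{o(1)}$, $0\le k\le L$ and $1\le h\le L$. Let $A_0,\dots,A_k$ be complex-valued functions of $\Sigma$ with $|A_i|\preceq\Gamma:=\kappa R+huu^\top$. Suppose that $d\in\{0,1,2\}$ of them are marked and equal $uu^\top$. Then, for all large $n$,
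\[
\E\big\|\U(A_kY_kA_{k-1}\cdots Y_1A_0)\big\|_F^2\le C\{(k+1)h\}^C\,\bar\gamma^k\,n^{1-d}.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, the term of \eqref{eq:U} indexed by $\pi$ is a network with two paths, $1,\dots,k$ and $\pi(1),\dots,\pi(k)$, and two closing edges.

\emph{Step 1: ladders.} A ladder is a run of vertices that are consecutive in both paths, in the same or in opposite order. Regard $\cE$ as an operator on $\mathbb C^p\otimes\mathbb C^p$. All matrices involved are symmetric, so a ladder with $l$ vertices is a product
\[
\cE(A\otimes\bar A')\cE\cdots\cE
\]
with $l$ factors $\cE$, where $A,A'$ range over the $A_i$. Put $\Theta=\Gamma^{1/2}\otimes\Gamma^{1/2}$. Each $A\otimes\bar A'$ equals $\Theta D\Theta$ with $\|D\|\le1$. In the expansion of $x^\top\Gamma^{1/2}B\Gamma^{1/2}x$, the terms involving $u$ are products of two linear forms, with $L^2$ norm at most $Ch\|B\|_F$. Hence \eqref{eq:gamma} gives
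\[
\|\Theta\cE\Theta\|\le\big(\kappa\sqrt\gamma+Chn^{-1/2}\big)^2+Ch^2/n\le\bar\gamma .
\]
Since $\|\cE\|_F\le C$, a ladder with $l\ge1$ vertices has Frobenius norm at most $Ch^2\bar\gamma^l$.

\emph{Step 2: marks.} Cut every marked edge, in both paths, into two $u$-legs. Treat each unmarked closing edge as its own group, at cost $Ch^2\sqrt n$. An interior mark creates four $u$-legs. A mark at an end creates two and removes one closing edge. Call the vertices with $u$-legs special; there are at most eight, and we make each a group. By (N2), the special vertices and the closing edges together contribute at most $Ch^4n^{1-d}$.

\emph{Step 3: breaks.} Call $(i,i+1)$ a break if these vertices are not adjacent in the second path, and let $s$ be the number of breaks. We can choose at least $(s-16)_+/2$ disjoint breaks that avoid the special vertices. Make each of them a group, which gains $n^{-1/4}$ by (N3). The remaining vertices, at least $k-2s-8$ in number, form at most $s+9$ ladders. There are $O(s+1)$ edges between groups. By (N1), the network is at most
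\[
(Ch)^{C(s+1)}\,\bar\gamma^k\,n^{1-d}\,n^{-(s-16)_+/8}.
\]
A permutation is determined by the positions of its breaks and by the order and orientations of the resulting blocks. So at most $\binom{k-1}s(s+1)!\,2^{s+1}\le2(4k)^s$ permutations have $s$ breaks. Since $kh=n^{o(1)}$, the sum over $s\ge16$ is geometric, and the lemma follows.
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{th:local}}

Substitute $x_ix_i^\top=\Sigma+\sqrt nY_i$ in \eqref{eq:M}, and put $G_z=(z-\Sigma)^{-1}$. Expanding $G_z$ at infinity gives
\[
\sum_{a_0+\dots+a_k=L-k}\Sigma^{a_k}Y_k\cdots Y_1\Sigma^{a_0}=\frac1{2\pi i}\oint z^LG_zY_kG_z\cdots Y_1G_z\,dz
\]
for a contour enclosing the spectrum. Therefore
\begin{equation}\label{eq:hoeff}
M_L=\sum_{k=0}^L\frac{n^k}{(n)_k}\,\frac1{2\pi i}\oint z^L\,\U(G_zY_kG_z\cdots Y_1G_z)\,dz,
\end{equation}
where $n^k/(n)_k=1+O(L^2/n)$.

Write $G_z=R_z+uu^\top/(z-1)$, so that $R_1=R$. Take as contour the circles $|z|=1-\eta$ and $|z-1|=1/L$. For a small fixed $\eta>0$ and large $n$, we have $|R_z|\preceq\kappa R$ and $|G_z|\preceq\kappa R+Luu^\top$ on both. By Lemma~\ref{lem:long} with $d=0$, the first circle contributes at most $CL^C\sqrt n(1-\eta)^L=o(1)$ in $L^2$.

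On the second circle $|z|^L\le e$. We sort the terms by the number of factors $uu^\top/(z-1)$.
\begin{itemize}
\item The term with no such factor is analytic inside the circle and integrates to zero.
\item The terms with exactly one have total residue $\sum_{j+l=k}Z_{jl}$.
\item Group the other terms by the positions of their first two such factors, leaving the later $G_z$ unexpanded. By Lemma~\ref{lem:long} with $d=2$, they contribute $O(L^Cn^{-1/2})=o(1)$ in $L^2$.
\end{itemize}
Lemma~\ref{lem:long} with $d=h=1$ gives $\E\|Z_{jl}\|_F^2\le C(j+l+1)^C\bar\gamma^{j+l}$ for $j+l\le L$. Hence $M_L$ is bounded in $L^2$, and
\begin{equation}\label{eq:main}
M_L=\sum_{j,l=0}^KZ_{jl}+\Delta_K,\qquad \lim_{K\to\infty}\limsup_{n\to\infty}\E\|\Delta_K\|_F^2=0 .
\end{equation}

Let $\tilde u=\sum_{k=0}^K\xi_k$. By Lemma~\ref{lem:short}, the double sum is $\tilde u\tilde u^\top+o_{L^1}(1)$, and $\|\tilde u\|^2=\sum_{k=0}^KV_k+o_{L^1}(1)$. Let $n\to\infty$ and then $K\to\infty$. The inequalities of Weyl and Davis--Kahan give
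\begin{equation}\label{eq:rankone}
\lambda_1(M_L)=1+V+o_p(1),\qquad \big\|M_L-(1+V)\hat w\hat w^\top\big\|_F=o_p(1).
\end{equation}
The last quantity is bounded in $L^2$, so it tends to zero in $L^1$. Since $\E M_L=\Sigma^L$ and $\|\Sigma^L-uu^\top\|_F\le\sqrt p\,\lambda_2^L\to0$, the rule $\hat w$ has scalar bias.

By \eqref{eq:tk}, $a^\top\tilde u=a^\top u+o_p(1)$. It follows that
\begin{equation}\label{eq:iso}
(1+V)\,a^\top\hat w\hat w^\top b=a^\top uu^\top b+o_p(1),
\end{equation}
with error probabilities uniform over deterministic unit $a,b$. Taking $a=b=u$ gives the overlap. Applying \eqref{eq:rankone} to $L$ and $2L$ gives the limit of the scale-invariant statistic $\hat\theta^2$, and then \eqref{eq:iso} gives the last claim. \qed

\subsection*{S4. Proof of Theorem~\ref{th:agg}}

(i) Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant. In the first case the claim follows from \eqref{eq:lln} and Theorem~\ref{th:local}.

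For constant $m$, put $\alpha=1/(1+V)$ and choose signs so that $u^\top\hat w^{(\ell)}=\sqrt\alpha+o_p(1)$. Apply \eqref{eq:iso} conditionally on $a=\hat w^{(\ell')}$, with $b=u$. This gives $\hat w^{(\ell)\top}\hat w^{(\ell')}=\alpha+o_p(1)$ for $\ell\ne\ell'$. The Gram matrix of the messages is thus $(1-\alpha)I_m+\alpha\mathbf 1\mathbf 1^\top+o_p(1)$, so $\check u$ is asymptotically parallel to $\sum_\ell\hat w^{(\ell)}$. Therefore
\[
(u^\top\check u)^2=\frac{m^2\alpha}{m+m(m-1)\alpha}+o_p(1)=\frac m{m+V}+o_p(1),
\]
and $\rho^2=2-2(u^\top\check u)^2$.

(ii) Write $m^{-1}\sum_\ell M_L^{(\ell)}=uu^\top+N$ and $\Pi^\perp=I-uu^\top$. Since $M_L$ is bounded in $L^2$ and $\sqrt p\,\lambda_2^L\le1/m$, we have $\E\|N\|_F^2\le C/m$. Let $a=\Omega^\top u$. The average message is $ua^\top+N\Omega$, and $\|N\Omega\|_F/\|a\|=O_p(m^{-1/2})$. First-order perturbation of a rank-one matrix gives
\[
\Pi^\perp\check u=\pm\,\Pi^\perp N\Omega a/\|a\|^2+O_p(1/m).
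\]
Here $\Omega a/\|a\|^2=u+\zeta/\|a\|$, where $\zeta$ is centered Gaussian with covariance $\Pi^\perp$ and is independent of $N$. Thus $\Pi^\perp\check u=\pm\Pi^\perp Nu+o_p(m^{-1/2})$.

Put $\xi=\xi_1+\dots+\xi_K$. Since $Z_{jl}u=0$ for $l\ge1$, \eqref{eq:main} gives $\Pi^\perp M_Lu=\xi+\Pi^\perp\Delta_Ku$. The last term is centered because the other two are. So $\sqrt m\,\Pi^\perp Nu$ differs from $m^{-1/2}\sum_\ell\xi^{(\ell)}$ by at most $\|\Delta_K\|_{L^2}$ in $L^2$. In the squared norm of this normalized sum, the diagonal terms give $\sum_{k=1}^KV_k+o_{L^1}(1)$ by Lemma~\ref{lem:short}. The off-diagonal terms have second moment at most $2\E(\xi^{(1)\top}\xi^{(2)})^2=O(1/n)$, by \eqref{eq:tk}. Letting $K\to\infty$ and using $\rho^2=2\|\Pi^\perp\check u\|^2$ completes the proof. \qed

\subsection*{S5. Proof of Theorem~\ref{th:lower}}

Fix $K$, a level $\tau>1$ and $\delta\in(0,\delta_0]$, and let $\eps>0$ be small. We will let $n\to\infty$, then $\eps\to0$, and finally $\delta\to0$ and $\tau\to\infty$. We write $A\approx B$ if $A-B$ vanishes in this iterated limit. Constants multiplying powers of $\eps$ may depend on $K,\tau,\delta$, but not on $n$ or $\eps$.

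\emph{Step 1: the prior.} Let $B(x)$ be the matrix
\[
n^{-1/2}Rxx^\top\,\mathbf 1\{\|x\|^2\le\tau n,\ (u^\top x)^2\le\tau\}
\]
minus its mean under $P$. The discarded event has probability at most $C/\tau$. By H\"older's inequality, with $C$ independent of $\tau$,
\begin{equation}\label{eq:B}
\|Bv\|_{L^2}+\|B^\top v\|_{L^2}\le C\|v\|,\qquad \|(B-RY)v\|_{L^2}\le C\tau^{2/\nu-1/2}\|v\| .
\end{equation}
Let $g=(g_1,\dots,g_K)$ have independent $N(0,I_p/n)$ blocks, and put $g_0=u$. Take a smooth $\chi$ with $|\chi|\le\delta/2$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le\delta/4$. Define
\[
h_g(x)=\sqrt n\sum_{j=1}^Kg_j^\top B(x)g_{j-1},\qquad
q_g=1+\chi(\eps h_g)-\E_P\chi(\eps h_g).
\]
Then $Q_g=q_gP$ belongs to $\cN_\delta$.

Let $\cB(x)$ be the $Kp\times Kp$ block matrix with $B(x)$ on the first subdiagonal, $B(x)^\top$ on the first superdiagonal, and zeros elsewhere. Let $b(x)=(B(x)u,0,\dots,0)$. Then $\nabla_gh_g=\sqrt n(\cB g+b)$, and
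\begin{equation}\label{eq:grad}
\nabla_gq_g=\eps\sqrt n\,(\cB g+b+r_g),
\end{equation}
where $r_g$ is $\{\chi'(\eps h_g)-1\}(\cB g+b)$ minus its $P$-mean. For every $x$ we have $\|B(x)\|_F\le C_\tau\sqrt n$ and $\|B(x)u\|\le C_\tau$. Hence all moments over $g$ of $h_g(x)$ and $\|\cB(x)g+b(x)\|$ are bounded uniformly in $x$ and $n$. Since $\chi'(\eps h_g)=1$ unless $|h_g|>\delta/(4\eps)$, it follows that
\begin{equation}\label{eq:r}
\E_g\E_P\|r_g\|^2=O(\eps^{2K}).
\end{equation}

\emph{Step 2: two functionals.} Let $T$ be $ww^\top u$, averaged over all orderings of the sample. We compare
\[
F(g)=\E_{Q_g}T\qquad\text{and}\qquad H(g)=u_{Q_g}u_{Q_g}^\top u .
\]
Their normalized derivative kernels are
\begin{align*}
F_s(g;x_1,\dots,x_s)&=n^{-s/2}(n)_s\,\E_{Q_g}[T\mid x_1,\dots,x_s],\\
H_s(g;x_1,\dots,x_s)&=\sum_\pi\frac1{2\pi i}\oint G\,Y_{\pi(s)}G\cdots Y_{\pi(1)}G\,u\,dz,
\end{align*}
where $G=(z-\Sigma_{Q_g})^{-1}$ and the contour is a small fixed circle around $1$. This is legitimate because $\|\Sigma_{Q_g}-\Sigma\|\le\delta$. For $D\in\{F,H\}$ we have $D_0=D$, and differentiation in any coordinate of $g$ gives
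\begin{equation}\label{eq:der}
\partial D_s=\sqrt n\int D_{s+1}\,\partial q_g(x_{s+1})\,dP(x_{s+1}).
\end{equation}
For every $P$-degenerate kernel $\phi$ of order $s\le K+1$,
\begin{equation}\label{eq:dual}
|\E_P\langle D_s,\phi\rangle|\le C\|\phi\|_{L^2}.
\end{equation}
For $H$ this follows from \eqref{eq:basic}. For $F$ it follows from $\|T\|\le1$, \eqref{eq:U} and the identity
\begin{equation}\label{eq:change}
\E_P\langle F_s,\phi\rangle=\E_{Q_g}\big\langle T,\U(\phi/q_g^{\otimes s})\big\rangle,
\end{equation}
in which $\phi/q_g^{\otimes s}$ is degenerate under $Q_g$.

\emph{Step 3: repeated integration by parts.} Fix $1\le k\le K$, and let $[\,\cdot\,]_k$ denote the $k$th block of a vector. With $x_i\sim P$ independent of $g$, put
\[
I_s=\E\big\langle D_s,[\cB(x_1)\cdots\cB(x_s)g]_k\big\rangle .
\]
Gaussian integration by parts in $g$, with \eqref{eq:grad} and \eqref{eq:der}, gives
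\[
I_s=\eps I_{s+1}+\eps\,\E\big\langle D_{s+1},[\cB(x_1)\cdots\cB(x_s)\{b(x_{s+1})+r_g(x_{s+1})\}]_k\big\rangle .
\]
Apply this for $s=0,\dots,k$. The term containing $b$ vanishes for $s<k-1$ and for $s=k$. For $s=k-1$ its kernel is $\phi_k=B(x_1)\cdots B(x_k)u$. By \eqref{eq:B}, \eqref{eq:r} and \eqref{eq:dual}, the terms containing $r_g$ contribute $O(\eps^{k+1})$, and $I_{k+1}=O(1)$. Thus
\begin{equation}\label{eq:stein}
\eps^{-k}\,\E\langle D(g),g_k\rangle=\E\langle D_k,\phi_k\rangle+O(\eps),\qquad D\in\{F,H\}.
\end{equation}

\emph{Step 4: evaluation for $H$.} Replacing $\Sigma_{Q_g}$ by $\Sigma$ changes $H_k$ by $O(\delta)$ in $L^2$. After this replacement, $Gu=u/(z-1)$. Expand each other resolvent as $R_z+uu^\top/(z-1)$. By \eqref{eq:basic}, every term containing $uu^\top$ is $O(n^{-1/2})$ in $L^2$. The remaining terms have total residue $\sum_\pi t_k^\pi$. By \eqref{eq:B}, $\phi_k$ is within $O(\tau^{2/\nu-1/2})$ in $L^2$ of $t_k$ with its arguments reversed. Lemma~\ref{lem:short} and \eqref{eq:stein} now give
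\begin{equation}\label{eq:H}
\eps^{-k}\,\E\langle H(g),g_k\rangle\approx V_k .
\end{equation}

We also need the concentration of $\langle H(g),g_k\rangle$. The derivative of $h_g$ in a unit direction is a sum of bilinear forms of $\sqrt nB(x)$. Its $L^2(P)$ norm, and hence that of the derivative of $q_g$, is at most $C(1+\|g\|)$. By Assumption~\ref{as:1}, the same bound holds for the derivative of $\Sigma_{Q_g}$ in operator norm, and therefore for that of $H$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:poinc}
\operatorname{Var}\langle H(g),g_k\rangle=O(1/n).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:unif}, $F(g)=\vartheta^2_{Q_g}H(g)+o(1)$ uniformly in $g$. Put $\alpha=\E_g\vartheta^2_{Q_g}$. Since $0\le\vartheta^2_{Q_g}\le1$, \eqref{eq:H} and \eqref{eq:poinc} give $\eps^{-k}\E\langle F(g),g_k\rangle\approx\alpha V_k$.

Now draw $g$ and then a sample from $Q_g$, and let $\Xi_k=\U(\phi_k/q_g^{\otimes k})$. By \eqref{eq:change} and \eqref{eq:stein}, $\E\langle T,\Xi_k\rangle\approx\alpha V_k$. Given $g$, the $\Xi_k$ are centered and mutually orthogonal. By \eqref{eq:U}, \eqref{eq:B}, Lemma~\ref{lem:short} and $|q_g-1|\le\delta$, we have $\E\|\Xi_k\|^2\approx V_k$. Also,
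\[
\E\|T\|^2\le\E(w^\top u)^2=\E\langle T,u\rangle\approx\alpha .
\]
Put $\Xi=u+\sum_{k=1}^K\Xi_k$ and $S_K=1+V_1+\dots+V_K$. Then $\E\langle T,\Xi\rangle\approx\alpha S_K$ and $\E\|\Xi\|^2\approx S_K$. The Cauchy--Schwarz inequality gives $(\alpha S_K)^2\le\alpha S_K$ up to a vanishing error, and hence $\alpha\le1/S_K$ up to a vanishing error. The infimum in \eqref{eq:lower} is at most $\alpha$ and does not depend on $\eps,\delta,\tau$. This proves \eqref{eq:lower}.

\emph{Part (i).} The upper bound follows by letting $K\to\infty$. For $Q=qP\in\cN_{\delta_0}$ we have $\|R_Q-R\|+\|u_Q-u\|\le C\delta_0$, with a suitable sign for $u_Q$. The operator $\cK_Q$ is unitarily equivalent to the operator on $L^2(P)$ with kernel $\sqrt{q(x)q(y)}\,(x^\top R_Qy)^2/n$. This is within $C\delta_0$ of $\cK$ in Hilbert--Schmidt norm, because $\|x^\top Ay\|_{L^4}\le C\sqrt n\|A\|$. Likewise, $\sqrt q\,f_{i,Q}$ is within $C\delta_0$ of $f_i$ in $L^2(P)$ for $i=0,1$. Since $V=\langle f_1,(I-\cK)^{-1}f_0\rangle$, we obtain $|\gamma_Q-\gamma|+|V(Q)-V|\le C\delta_0$ for small $\delta_0$. Theorem~\ref{th:local} therefore applies along every sequence in $\cN_{\delta_0}$, which proves the claims about $\hat w$.

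\emph{Part (ii).} The hypothesis gives $\cK f_0\ge c\,\cK1$ pointwise, and $\Sigma\preceq I$ gives $f_1\ge\cK1$. The operator $\cK$ is positive semidefinite, has finite rank and has a nonnegative kernel. So it has a unit eigenfunction $\varphi\ge0$ with eigenvalue $\gamma$, and for $k\ge2$,
\[
V_k\ge c\langle1,\cK^k1\rangle\ge c\gamma^k\|\varphi\|_{L^1}^2 .
\]
Since $\gamma\varphi(x)=(\cK\varphi)(x)\le C\|x\|^2/n$, the function $\varphi$ is bounded in $L^{\nu/2}$. Interpolation with $\|\varphi\|_{L^2}=1$ bounds $\|\varphi\|_{L^1}$ away from zero. Thus $\liminf_nV_k\ge c'>0$ for every $k\ge2$, and we let $K\to\infty$ in \eqref{eq:lower}. \qed

\subsection*{S6. Proof of Proposition~\ref{prop:ic} and computation of $M_L$}

\emph{Independent components.} For symmetric $A$,
\[
\E[(z^\top Az)zz^\top]=(\tr A)I+2A+(\E z_1^4-3)\diag(A).
\]
Hence $\E(z^\top Az)^2=(\tr A)^2+O(\|A\|_F^2)$, and
\[
\gamma=n^{-1}\tr\{(R\Sigma)^2\}+O(1/n)=1-\psi'(\lambda)+O(1/n).
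\]
For $A\succeq0$, the same identity gives $\cL(A)=n^{-1}\tr(\Sigma A)R\Sigma R$, up to an error of trace norm $O(\tr A/n)$. So $V_k=\lambda n^{-1}\tr(R^2\Sigma)\gamma^{k-1}+o(1)$ for fixed $k$. Summing with the bound $V_k\le C\gamma^{k-1}$,
\[
1+V=\frac{1+n^{-1}\sum_{j\ge2}\lambda_j/(\lambda-\lambda_j)}{\psi'(\lambda)}+o(1)=\frac{\psi(\lambda)}{\lambda\psi'(\lambda)}+o(1).
\]

\emph{The mixture.} Apply the same identity conditionally on $s$. The class $s=-1$ has a covariance matrix of rank two and contributes $O(1/n)$. The class $s=1$ has probability $1/2$ and bulk variance $2$. This gives $\gamma\to2/(\lambda-1)^2$ and $V_k=\lambda(\lambda-1)^{-2}\gamma^{k-1}+o(1)$, and summation proves (ii). \qed

\medskip
\emph{Computation.} Give each observation an independent uniform color in $\{1,\dots,L\}$, and let $S_c$ be the sum of $x_ix_i^\top$ over the observations of color $c$. For sets $A$ of colors, define
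\[
W_\emptyset=I,\qquad W_A=\sum_{c\in A}S_cW_{A\setminus\{c\}} .
\]
Then $W_{\{1,\dots,L\}}$ is the sum of those products in \eqref{eq:M} whose colors are all different, and it costs $2^Ln^{O(1)}$ operations. With $\pi_L=L!/L^L\ge e^{-L}$, the matrix $M'=W_{\{1,\dots,L\}}/\{\pi_L(n)_L\}$ has mean $M_L$ given the data.

Write $M_L=\sum_IM_I$, where $I$ runs over sets of $L$ indices. By symmetry and independence,
\[
\E\langle M_I,M_J\rangle=\E\big\|\E[M_I\mid x_i,\ i\in I\cap J]\big\|_F^2\ge0 .
\]
Consequently $\E\|M'\|_F^2\le\pi_L^{-1}\E\|M_L\|_F^2$. The average of $M'$ over $\lceil ne^L\rceil$ independent colorings thus differs from $M_L$ by a centered matrix of $L^2$ norm $O(\lambda^Ln^{-1/2})$. This error can be absorbed into $\Delta_K$ in \eqref{eq:main}, so the results for $\hat w$ and for both algorithms are unchanged.

\begin{thebibliography}{99}

\bibitem[Alon et al.(1995)]{ayz}
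Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.

\bibitem[Baik et al.(2005)]{bbp}
Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.

\bibitem[Bhattacharyya(1946)]{bha}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8.

\bibitem[Bordenave et al.(2023)]{bcn}
Bordenave, C., Coste, S. and Nadakuditi, R. R. (2023). Detection thresholds in very sparse matrix completion. \emph{Found. Comput. Math.} 23.

\bibitem[Ding et al.(2020)]{dhs}
Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \emph{NeurIPS}.

\bibitem[Dynkin and Mandelbaum(1983)]{dm}
Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11.

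\bibitem[Fan et al.(2019)]{fan}
Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47.

\bibitem[Garber et al.(2017)]{gss}
Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. arXiv:1702.08169.

\bibitem[Gill and Levit(1995)]{gl}
Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

\bibitem[Hopkins and Steurer(2017)]{hs}
Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.

\bibitem[Koltchinskii and Lounici(2016)]{kl}
Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52.

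\bibitem[Kong and Valiant(2017)]{kv17}
Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45.

\bibitem[Kong and Valiant(2018)]{kv18}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[Li et al.(2021)]{lcpc}
Li, G., Cai, C., Poor, H. V. and Chen, Y. (2021). Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.

\bibitem[Li et al.(2025)]{li}
Li, W., Li, Z., Wang, S., Yin, Y. and Zhu, J. (2025). Debiased distributed PCA under high dimensional spiked model. arXiv:2505.22015.

\bibitem[Liu et al.(2026)]{lww}
Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

\bibitem[Massouli\'e(2014)]{mas}
Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.

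\bibitem[Paul(2007)]{paul}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.

\bibitem[Robins et al.(2008)]{rob}
Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

\end{thebibliography}
\end{document}
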